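# Exact Isomorphism Pruning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes a branching rule and an isomorphism pruning test for binary integer linear programs with $n$ variables and an arbitrary symmetry group given by generators. They have the guarantees of Margot's algorithm: the test uses a single node, each orbit of feasible solutions is enumerated exactly once, and each orbit of sets of variables fixed to 1 is represented by at most one set. The usual lexicographic test is coNP-complete. The new test uses other representatives and runs in time $2^{O(n^{1/4}\log^3 n)}$. In exchange, the branching variable is prescribed by the rule. The result is asymptotic and no implementation is reported.

**Key words.** Branch-and-cut – isomorphism pruning – orderly generation – permutation groups

## 1. Introduction

When a large group $G$ permutes the variables of an integer linear program (ILP), a branch-and-cut meets many copies of each subproblem. Isomorphism pruning, introduced by Margot [15,16], removes these copies. One *representative* is designated in each orbit of sets of variables, and a node is discarded when its set of variables fixed to 1 is not a representative. The main result of [16], Lemma 3 there, shows that this works for lexicographic representatives and a ranked branching rule. The optimal value is preserved, each surviving set is the unique representative of its orbit, and no explored node has to be stored.

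The weak point is the cost of the test. It is $O(n\cdot k!)$ in [16] for a node with $k$ variables fixed to 1, and $k$ can be of order $n$. Ostrowski [19] removed the restriction on the branching variable, and van Doornmalen and Hojny [8] extended the method to general variable domains. Both keep a lexicographic test, which is coNP-complete (see [5,8]). The algorithms of [10,13] perform such tests well in practice, without a subexponential bound. Babai and Luks [5] obtain polynomial time for groups with bounded composition factors by adapting the variable order to the group. For arbitrary groups, the classical methods [4,5] give canonical forms in time $2^{\tilde O(\sqrt n)}$.

Canonical forms can now be computed in quasipolynomial time [3]. This gives a complete test at the leaves of the tree [1], but not at inner nodes. There, as in the orderly algorithms of Faradžev [9] and Read [20], a representative must remain a representative when its last element is deleted. Two known methods avoid this requirement. One stores the orbits already met, as in [21], and needs memory growing with the search. The other is McKay's canonical augmentation [18], applied to variable assignments in [11]. In McKay's method an element passed over at one node may be added further down, so it cannot be fixed to 0 in the linear relaxation.

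This paper shows that the conclusions of [16, Lemma 3] hold, for every group $G$, with an ordinary binary branching rule and a single-node test running in time $2^{O(n^{1/4}\log^3 n)}$. We know of no earlier bound $2^{O(n^c)}$ with $c<1/2$ for a test with these guarantees. The improvement is in worst-case time. The freedom of branching of [16,19] is given up, and the bound of [16] remains better for very small $k$.

The construction starts from the recursion on orbits and blocks of Luks [5,14]. Where that recursion meets a large alternating group, we remove a few "stars" containing as few elements of the set as possible, and treat the rest recursively. Deleting a vertex of small degree is a familiar device in graph generation [18], and our analysis of alternating quotients relies on Babai [2]. The new part is an order of branching on the removed stars that makes the two recursions compatible.

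Section 3 defines orderly systems and states the main theorem. Section 4 studies stars. Section 5 describes the branching rule and the representatives, and Section 6 proves the validity of the pruning. Section 7 gives the algorithms and their complexity.

## 2. Preliminaries

We use the notation of [16]. Let $I^n=\{1,\dots,n\}$ and consider the ILP

$$\min\{c^Tx \mid Mx\ge b,\ x\in\{0,1\}^n\}. \tag{1}$$

Let $G$ be a permutation group of $I^n$ preserving the objective and the linear relaxation of (1), given by polynomially many generators. Sets are identified with their characteristic vectors. The stabilizer of a set $S$ in a group $H$ is $stab(S,H)$. At a node $a$, the sets of variables fixed to 0 and to 1 by branching are $F_0^a$ and $F_1^a$. Logarithms are in base 2, and *quasipolynomial* means $2^{(\log n)^{O(1)}}$.

We use the following published results.

**(F1)** [2,3] Given a permutation group $H$ and sets $S,T$, the set $\{h\in H\mid h(S)=T\}$, which is empty or a coset, can be computed in quasipolynomial time. So can a *canonical form* of $S$, a member of the orbit of $S$ that is the same for all sets in this orbit.

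**(F2)** [17, Theorem 1.1] A primitive group of degree $d$ has order less than $d^{1+\log d}$, or is one of four Mathieu groups, or lies between $Alt(m)^r$ and $Sym(m)\wr Sym(r)$ acting on $r$-tuples of $s$-subsets of an $m$-set, with $1\le s\le m/2$ and $d=\binom ms^r$.

**(F3)** [7, Theorem 5.2A] Let $m\ge14$ and let $J$ be a subgroup of $Alt(m)$ of index less than $\binom m4$. Then $J$ stabilizes a set $\sigma$ of at most 3 points and contains the alternating group on the remaining points.

**(F4)** [2, Theorem 1.3.1(a) of the arXiv version] Let $H$ be a permutation group of degree at most $n$, and let $\varphi$ map $H$ onto $Alt(u)$, with $u>\max\{8,2+\log n\}$. Call a point unaffected if $\varphi$ maps its stabilizer onto $Alt(u)$. Then $\varphi$ maps the pointwise stabilizer of all unaffected points onto $Alt(u)$.

**(F5)** The following can be computed in polynomial time: orbits, block systems and kernels of actions [22]; the smallest normal subgroup whose quotient has all composition factors in a given class [12]; and, for an action of $Alt(m)$ on $s$-subsets, the underlying action on $m$ points [6].

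Put
$$\mu=\lceil n^{1/4}\log n\rceil,\qquad \lambda=\lceil\log n\rceil+9 .$$
For bounded $n$ the algorithm of [16] suffices, so we assume that $n$ is large. In particular,

$$\binom{\mu}{4}>3n,\qquad \mu^4>432\lambda n,\qquad \mu>12\lambda+3, \tag{2}$$

and the groups of degree at most $3n$ in the first two cases of (F2) have order at most $\mu!$.

A group is *small* if all its composition factors have order at most $\mu!$. Subgroups, quotients and extensions of small groups are small. Let $K(H)$ be the smallest normal subgroup of $H$ with a small quotient. Closure under extensions gives:

$$\text{every homomorphism from } K(H) \text{ to a small group is trivial.} \tag{3}$$

In particular, in any action of $K(H)$, an orbit has one element or more than $\mu$ elements.

## 3. Orderly Systems

Let $G$ act on a set $\Omega\subseteq I^n$ of variables. A *branching rule* names an unfixed variable at each node having one. Each set $X\subseteq\Omega$ then determines a path from the root to the leaf $a$ with $F_1^a=X$. For $X\ne\emptyset$, let $last(X)$ be the last variable fixed to 1 on this path.

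An *orderly system* is a branching rule together with a family $\mathcal R$ of sets, the *representatives*, such that

- (O1) each orbit of subsets of $\Omega$ has exactly one member in $\mathcal R$;
- (O2) if $\emptyset\ne X\in\mathcal R$, then $X-last(X)\in\mathcal R$.

Take $\Omega=I^n$. Let $\mathcal T'$ be the enumeration tree for (1) obtained with the branching rule when nodes are pruned only by infeasibility of the linear relaxation. Let $\mathcal T$ be the tree obtained when nodes with $F_1^a\notin\mathcal R$ are pruned too. Neither tree includes the pruned nodes. The next lemma is the argument of [16, Lemma 3], stated for an arbitrary orderly system.

**Lemma 1.** *For an orderly system:*

*(i) A node $a\in\mathcal T'$ is in $\mathcal T$ if and only if $F_1^a$ is the representative of its orbit.*

*(ii) If $a,b\in\mathcal T$ and $F_1^a,F_1^b$ are in the same orbit, then $F_1^a=F_1^b$ and $a,b$ lie on a common path from the root. In particular, no element of $G$ maps $(F_0^a,F_1^a)$ to $(F_0^b,F_1^b)$ unless $a=b$.*

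*(iii) Each orbit of feasible solutions of (1) appears at exactly one node of depth $n$ in $\mathcal T$. Hence $\mathcal T$ and $\mathcal T'$ give the same optimal value.*

*Proof.* (i): The paths of $X$ and $X-last(X)$ agree until the branching on $last(X)$. Hence, for an ancestor $d$ of $a$, the set $F_1^d$ is obtained from $F_1^a$ by repeatedly deleting the last element. By (O2), no ancestor of $a$ is pruned by isomorphism if $F_1^a\in\mathcal R$. The converse is the definition of $\mathcal T$.

(ii): The sets are equal by (O1), and both nodes are on the path of this set. Distinct nodes on a path have different depths.

(iii): The representative of a feasible solution is feasible, so its leaf is in $\mathcal T'$. Apply (i) and (O1). □

**Theorem 1.** *Every permutation group $G$ of $I^n$ has an orderly system with the following properties. Given only the generators of $G$ and a node $a$, the branching variable at $a$ can be computed in quasipolynomial time, and whether $F_1^a$ is a representative can be decided in time $2^{O(n^{1/4}\log^3 n)}$. Both algorithms are deterministic.*

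The proof occupies the rest of the paper. By Lemma 1, the tree $\mathcal T$ has at most $n+1$ nodes for each orbit of sets $F$ such that the relaxation with $F$ fixed to 1 is feasible.

*Remark 1.* Valid cuts, pruning by bound and the strict setting algorithms of [16] may be added. None of them removes an optimal solution that is better than the incumbent, so none removes its representative. A set variable is still branched on when the rule names it. The orbit setting of [16] depends on the lexicographic order, and we do not claim that it carries over. □

## 4. Stars

In this section $H$ stabilizes a set $E$ with $1<|E|\le n$, and $K=K(H)$ is transitive on $E$. The stabilizer of $y\in E$ in $K$ is $K_y$.

Consider a homomorphism $\varphi$ of $K$ onto $Alt(m)$, with $m>\mu$, such that $\varphi(K_y)\ne Alt(m)$ for $y\in E$. The index of $\varphi(K_y)$ is at most $n$. By (F3) and (2), there is a unique nonempty set $\sigma(y)$ of at most 3 points such that $\varphi(K_y)$ stabilizes $\sigma(y)$ and contains the alternating group on the other points. The $m$ sets
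$$\{y\in E\mid \alpha\in\sigma(y)\},\qquad \alpha=1,\dots,m,$$
are called *stars*, and together they form a *giant*. They are distinct, and $K$ permutes them according to $\varphi$.

Homomorphisms with the same kernel give the same giant, since every automorphism of $Alt(m)$ is induced by $Sym(m)$. A permutation that normalizes $K$ and stabilizes $E$ permutes the giants and the stars. This applies to all elements of $H$.

**Lemma 2.** *The group $K$ acts on the stars as the direct product of the alternating groups of the giants. All points of $E$ lie in the same number $t\le3$ of stars, and there are at most 3 giants. A star has at most $3|E|/\mu$ elements, and two distinct stars share at most $6|E|/\mu^2$ elements.*

*Proof.* The kernels are distinct normal subgroups with nonabelian simple quotients, so $K$ maps onto the product of the quotients. Let giant $i$ have $m_i$ stars, $t_i\ge1$ of which contain a given point. By transitivity, every choice of $t_i$ stars from each giant occurs for the same positive number of points. Thus $\prod_i\binom{m_i}{t_i}\le|E|\le n$, and (2) gives $t=\sum_i t_i\le3$.

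A star contains a fraction $t_i/m_i$ of $E$. Two stars share a fraction $t_i(t_i-1)/(m_i(m_i-1))$ or $t_it_j/(m_im_j)$. □

**Lemma 3.** *Let $C$ be a nonempty proper subset of $E$ such that each point of $E$ lies in at most 3 images of $C$ under $K$. Then $C$ is contained in a star.*

*Proof.* The set $C$ has at least 2 and at most $3n$ images. Take a maximal subgroup of $K$ containing $stab(C,K)$. The action on its cosets is primitive of degree at most $3n$. By (3), it belongs to the last case of (F2). The induced map to $Sym(r)$ is trivial by (3), so primitivity gives $r=1$. Using (3) again, the action is that of $Alt(m)$ on $s$-subsets, with $m>\mu$. By (2), $s\le3$.

Let $\varphi$ be this map onto $Alt(m)$. Each image $C'$ of $C$ determines an $s$-subset $\tau(C')$, compatibly with the action of $K$. For $y\in C$, the union of the sets $\tau(C')$ with $y\in C'$ is nonempty, has at most 9 points, and is stabilized by $\varphi(K_y)$. Hence $\varphi$ defines a giant, and this union is contained in $\sigma(y)$. Any point of $\tau(C)$ therefore gives a star containing $C$. □

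Taking a single point for $C$ shows that there is at least one giant.

**Lemma 4.** *Let $U$ be a set of at least $\lambda$ stars of one giant. Each even permutation of $U$ is induced by an element of $K$ that fixes all other stars and all points of $E$ lying in no star of $U$.*

*Proof.* Let $\Gamma$ be the giant. Let $K_0$ be the subgroup fixing the stars of the other giants, and $K_1$ the subgroup fixing all stars outside $U$. By Lemma 2, they induce $Alt(\Gamma)$ and $Alt(U)$.

Let $y$ lie in no star of $U$. The group induced on $\Gamma$ by $K_0\cap K_y$ has index at most $n$ in $Alt(\Gamma)$. Since $K_0$ is normal in $K$, this group is normalized by $Alt(\Gamma-\sigma(y))$. The latter is simple of order greater than $n$, so it is contained in the induced group. Thus $K_1\cap K_y$ induces $Alt(U)$. Now apply (F4) to the action of $K_1$ on $E$. □

We call $E$ *thin* if $t=1$ and the stars have at most $\mu$ elements, and *thick* otherwise. A thin set is partitioned by its stars. A thick set satisfies

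$$|E|\ge\mu^2/2. \tag{4}$$

## 5. Window Branching Rule

We construct an orderly system for every group $G$ acting on a set $\Omega\subseteq I^n$, by induction on $|\Omega|$. The parameters $\mu$ and $\lambda$ depend only on $n$ and stay fixed during the induction.

The procedure scan() below examines a set $Z\subseteq\Omega$ by *reading* disjoint subsets of $\Omega$, called *pieces*, which eventually cover $\Omega$. Reading a piece $Q$ reveals $Z\cap Q$. All choices are made by fixed deterministic algorithms and depend only on what has been revealed. The initial call is scan($G,\Omega,\lambda$). A call with $E=\emptyset$ does nothing.

> **scan**($H,E,\ell$)
>
> Let $K=K(H)$.
>
> 1. If $|E|=1$, or if $K$ is transitive on $E$ and $E$ is thin, read $E$ as a *lexicographic piece*. A thin set is ordered star by star.
>
> 2. If $K$ is not transitive on $E$, partition $E$ into $B_1,\dots,B_r$, $r\ge2$, as follows. If $H$ is not transitive on $E$, use its orbits. Otherwise, use a block system whose blocks are unions of orbits of $K$ and on which $H$ acts primitively. Let $N$ be the kernel of the action of $H$ on the partition. For $j=1,\dots,r$, call
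>
>    scan($stab(Z\cap(B_1\cup\dots\cup B_{j-1}),N),\ B_j,\ \ell$).
>
> 3. If $K$ is transitive on $E$ and $E$ is thick, choose a bundle $\Lambda$ and read $W=W(\Lambda)$ as a *window*. For $j=1,\dots,L$, call
>
>    scan($H_j,\ D_j,\ 12\lambda$), and then scan($stab(Z\cap D_j,H_j),\ R_j-D_j,\ 12\lambda$).

Note that $H/N$ is small in Step 2. A call executing Step 3 is a *thick call*. The terms used in that step are as follows.

A *bundle* consists of $\ell$ stars from each giant, and $W(\Lambda)$ is the set of points of $E$ lying in no star of $\Lambda$. The group $H$ permutes the bundles, and $K$ is transitive on them by Lemma 2.

After reading $W$, sort the giants by non-increasing number of stars disjoint from $Z\cap W$. List the stars of $\Lambda$ as $A_1,\dots,A_L$, giant by giant in this order. Put $V_{L+1}=\emptyset$ and
$$V_j=A_j\cup\dots\cup A_L,\qquad R_j=V_j-V_{j+1},\qquad Z_j=Z\cap(E-V_j).$$
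When round $j$ starts, the part of $E$ already read is $E-V_j$, so $Z_j$ is known. Let $H_j$ be the subgroup of $H$ stabilizing $Z_j$ and each of $A_j,\dots,A_L$. It is not required to stabilize the earlier stars.

A bundle $\Lambda'$ is *$j$-tight* if it contains $A_j,\dots,A_L$ and
$$|Z_j\cap W(\Lambda')|\ge|Z\cap W|.$$
Let $D_j$ be the set of $y\in R_j$ such that every $j$-tight bundle has a star other than $A_j$ containing $y$. The group $H_j$ stabilizes $R_j$ and $D_j$. Since $\Lambda$ itself is $j$-tight,

$$D_j\subseteq\bigcup_{i<j}(A_i\cap A_j). \tag{5}$$

Each recursive call has a strictly smaller set $E$, so the procedure terminates. For a given call, let $P$ be the union of the pieces read before it, and let $S=Z\cap P$. By induction on the calls,

$$H \text{ stabilizes } E,\ P \text{ and } S. \tag{6}$$

**Lemma 5.** *A thick call is nested in at most one other thick call. If there is such an outer call, then the inner call takes place within one of its sets $R_j-D_j$. The outer call has $\ell=\lambda$ and the inner call has $\ell=12\lambda$.*

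*Proof.* By Lemma 2, a call nested in two thick calls has $|E|\le9n/\mu^2$. Since $L\le36\lambda$, Lemma 2 and (5) give $|D_j|\le216\lambda n/\mu^2$. By (2), both bounds are less than $\mu^2/2$. Apply (4). □

For a window $W$, let $G_W$ be the group induced on $W$ by $stab(W,stab(S,G))$. Since $|W|<|\Omega|$, an orderly system for $G_W$ has already been constructed, by a separate run of scan(). Denote its representatives by $\mathcal R_W$.

The *window branching rule* goes through the pieces in the order in which they are read. In a lexicographic piece it follows the order of the piece. In a window it follows the rule for $G_W$.

To define the representatives, we order the subsets of each piece.

- In a lexicographic piece, the larger set is the one containing the first variable on which the two sets differ.
- In a window, a set of larger cardinality is larger. At equal cardinality, members of $\mathcal R_W$ are larger than non-members. Members are compared by the lexicographic order of their canonical forms under $G_W$, and non-members in any fixed order.

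Write $Z\succ Z'$ if $Z$ is larger than $Z'$ on the first piece where they differ. The two runs of scan() agree up to that piece, so $\succ$ is a total order. A proper superset is always larger, both within a piece and for $\succ$.

Let $\mathcal R$ consist of the largest set of each orbit. Then (O1) holds.

*Remark 2.* Let $Sym(m)$ act on the edges of a large complete graph. The stars are the vertex stars, and the first window is a complete graph on $m-\lambda$ vertices. A representative places there an induced subgraph with as many edges as possible, and there are only $\binom m\lambda$ candidates. By comparison, the lexicographic representative for the order $12,13,23,14,\dots$ starts with a maximum clique. □

## 6. Validity of the Pruning

It remains to prove (O2). Throughout this section $X\in\mathcal R$, and calls refer to the run of scan() on $X$.

**Lemma 6.** *Consider a call, with its sets $P$ and $S$, and let $g\in G$.*

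*(i) If $g(X)\supseteq S$, then $g(X)\cap P=S$.*

*(ii) If the call is thick, then $X\cap W\in\mathcal R_W$.*

*(iii) If the call is thick and $g(X)\cap P=S$, then $|g(X)\cap W(\Lambda')|\le|X\cap W|$ for every bundle $\Lambda'$.*

*Proof.* (i): Otherwise $g(X)$ properly contains $X$ on the first piece where they differ, so $g(X)\succ X$.

(ii): Choose $h\in G$ stabilizing $S$ and $W$ with $h(X\cap W)\in\mathcal R_W$. By (i), $h(X)\cap P=S$. If $X\cap W\notin\mathcal R_W$, then $h(X)\succ X$.

(iii): Choose $h\in K$ mapping $\Lambda'$ to $\Lambda$. By (6), $hg(X)\cap P=S$. If the inequality fails, then $hg(X)\succ X$. □

The next lemma is the central step. It shows that, once the last element of $X$ is deleted from a window, an isomorphism cannot exchange elements of that window with elements read earlier.

**Lemma 7.** *Consider a thick call scan($H,E,\ell$), and let $K=K(H)$. Suppose that $X=S\cup Y$ with $Y\subseteq W$ and $|Y|\ge2$. Let $f\in Y$ and $g\in G$ satisfy*
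$$S\subseteq g(X-f)\subseteq S\cup W .$$
*Then $g$ normalizes $K$ and stabilizes $E$ and $S$.*

*Proof.* Put $K'=gKg^{-1}$, $E'=g(E)$, $S'=g(S)$, $X'=g(X)$ and $f'=g(f)$. The group $K'$ satisfies (3), stabilizes $S'$, and is transitive on $E'$. Its stars on $E'$ are the images under $g$ of the stars of $E$. We have $X'=S'\cup g(Y)$, with $g(Y)\subseteq g(W)\subseteq E'$ and $S'\cap E'=\emptyset$. The hypothesis and Lemma 6 (i) give

$$X'\cap P=S,\qquad f'\in E'-P,\qquad X'-f'\subseteq P\cup E,\qquad g(Y-f)\ne\emptyset. \tag{7}$$

Follow the chain of nested calls from the initial call down to the given one. We show that each call scan($H^*,E^*,\ell^*$) in the chain satisfies

$$K'\le H^*\quad\text{and}\quad E'\subseteq E^*. \tag{8}$$

This is clear for the initial call. Assume (8) for a call that is not the last in the chain. We prove it for the next one.

*Case 1: the call executes Step 2, and the chain continues with $B_j$.*

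By (3), $K'\le N$. Hence $E'$ lies in a single set $B_i$. We cannot have $i<j$, since then $f'\in P$. We cannot have $i>j$, since then $g(Y-f)$ would be disjoint from $P\cup E$. So $E'\subseteq B_j$.

On $B_1\cup\dots\cup B_{j-1}$, the sets $X$, $X'$ and $S'$ coincide. Thus $K'$ stabilizes the part of $X$ in this union, and (8) follows for the next call.

*Case 2: the call is thick, and the chain continues in round $j$.*

By Lemma 5, we have $\ell^*=\lambda$, $\ell=12\lambda$ and $E\subseteq R_j-D_j$. Let $W^*$ be the window of this outer call. The symbols $A_i,V_i,R_j,D_j,Z_j,H_j^*$ refer to the outer call, and so do the words "bundle" and "outer star". The symbol $\Lambda$ still denotes the bundle of the given call.

By (8), $K'$ permutes the outer stars. By (3), it stabilizes each of the at most 3 outer giants. Call an outer star *full* if it contains $E'$. There are at most 3 full stars, so $K'$ fixes each of them.

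Each point of $E'$ lies in at most 3 outer stars. Lemma 3, applied to $K'$ and $E'$, therefore shows:

$$\text{an outer star that is not full meets } E' \text{ within a single star of } E', \text{ or not at all.} \tag{9}$$

**Claim 1.** *Let $\Lambda'$ be a bundle with $|X'\cap W(\Lambda')|\ge|X\cap W^*|$. If a star of $\Lambda'$ contains $f'$, then $\Lambda'$ has a full star.*

Suppose that no star of $\Lambda'$ is full. By (9), the union of $\Lambda'$ meets $E'$ within at most $3\lambda$ stars of $E'$. The family $g(\Lambda)$ has $12\lambda$ stars from each giant of $E'$. By Lemma 2, some $h\in K'$ maps those $3\lambda$ or fewer stars into $g(\Lambda)$. The stars of the bundle $h(\Lambda')$ are then disjoint from $g(Y)$. Since $h$ stabilizes $S'$ and $f'\notin W(\Lambda')$,
$$|X'\cap W(h(\Lambda'))|=|S'\cap W(\Lambda')|+|Y|>|X'\cap W(\Lambda')|\ge|X\cap W^*|.$$
This contradicts Lemma 6 (iii) for the outer call, and proves the claim.

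**Claim 2.** *For $i>j$, the star $A_i$ is fixed by $K'$ and is disjoint from $E'$.*

The star $A_i$ is disjoint from $P\cup E$. By (7), it is disjoint from $S'$ and from $g(Y-f)$, so it is not full. If $K'$ fixes it, transitivity gives $A_i\cap E'=\emptyset$.

Suppose that $K'$ moves it. All its images under $K'$ are disjoint from $S'$. We show that at least $4\lambda$ of them are also disjoint from $g(Y)$.

- If $A_i\cap E'=\emptyset$, all images have this property, and there are more than $\mu$ of them.
- Otherwise, $A_i\cap E'$ lies in a star of $E'$ by (9). The group $K'$ can map that star to any of the $12\lambda$ stars of $g(\Lambda)$ in the same giant. A nonempty subset of $E'$ lies in at most 3 stars of $E'$. We thus obtain at least $4\lambda$ distinct images of $A_i$ disjoint from $g(W)$.

So the giant of $A_i$ has at least $4\lambda$ stars disjoint from $X'$, hence from $X\cap W^*$. By the sorting in Step 3, the same is true of every earlier giant. Choose $4\lambda$ such stars in each of these giants.

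Let $T=X\cap(E^*-W^*)$. This set contains $Y$, so it is nonempty. The sum of $|T\cap A|$ over the chosen stars $A$ is at most $3|T|$. In each of these giants, keep the $\lambda$ chosen stars containing the fewest elements of $T$. Together they cover at most $3|T|/4$ elements of $T$. In each later giant, keep the stars of the original outer bundle. They have indices greater than $j$, so they are disjoint from $X$.

The resulting bundle $\Lambda'$ satisfies $X\cap W(\Lambda')\supsetneq X\cap W^*$. This contradicts Lemma 6 (iii), and proves the claim.

We can now finish Case 2. The point $f'$ is in $E^*-P$, and $P$ contains $E^*-V_j$ and $D_j$. By Claim 2, $f'\notin V_{j+1}$. Hence $f'\in R_j-D_j$. By the definition of $D_j$, there is a $j$-tight bundle $\Lambda'$ in which $A_j$ is the only star containing $f'$. As $Z_j\subseteq X'$, Claim 1 applies to $\Lambda'$. A full star contains $f'$, so $A_j$ is full.

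It follows that $E'\subseteq R_j$ and that $K'$ fixes each of $A_j,\dots,A_L$. Moreover,
$$Z_j=X'\cap(E^*-V_j)=S'\cap(E^*-V_j),$$
so $K'$ stabilizes $Z_j$. Thus $K'\le H_j^*$, and $K'$ stabilizes $D_j$. Since $f'\notin D_j$, the orbit $E'$ lies in $R_j-D_j$. Finally, $X\cap D_j=S'\cap D_j$ is stabilized by $K'$. This proves (8) for the next call.

At the end of the chain, (8) gives $E'=E$ and $K'\le H$. By (3), $K'\le K$, and the two groups have the same order. Lastly, $g(S)=g(X-f)-E=S$. □

**Lemma 8.** *The window branching rule and the family $\mathcal R$ form an orderly system.*

*Proof.* Let $\emptyset\ne X\in\mathcal R$ and $f=last(X)$. Let $Q$ be the piece containing $f$, and let $P,S$ belong to the call reading $Q$. Then $X\subseteq S\cup Q$, and the runs on $X$ and $X-f$ agree until $Q$ is read. Suppose that $g(X-f)\succ X-f$ for some $g\in G$.

If these two sets first differ on a piece before $Q$, then $g(X)\succ g(X-f)\succ X$, a contradiction. If they agree on $P\cup Q$, they are equal, as they have the same cardinality. So they first differ on $Q$.

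Assume that $Q$ is a lexicographic piece, and let $y$ be the first variable on which they differ. Then $y\in g(X-f)$. If $y$ precedes $f$, we again get $g(X)\succ g(X-f)\succ X$. Otherwise $g(X-f)$ properly contains $X-f$, which is impossible.

Assume that $Q$ is a window $W$, and put $Y=X\cap W$. By Lemma 6 (ii), $Y\in\mathcal R_W$. By (O2) for $G_W$, $Y-f\in\mathcal R_W$. The set $Y''=g(X-f)\cap W$ is larger than $Y-f$, and counting elements gives $|Y''|\le|Y-f|$. Hence
$$g(X-f)=S\cup Y'',\qquad Y''\in\mathcal R_W,\qquad Y''\ne Y-f,\qquad |Y''|=|Y-f| .$$
In particular $|Y|\ge2$, and Lemma 7 applies. It shows that $g(S)=S$, that $Y''=g(Y-f)$, and that $g(\Lambda)$ is a bundle of $E$.

The set $Y''$ is disjoint from all stars of $\Lambda$ and of $g(\Lambda)$. In each giant, apply Lemma 4 to the stars belonging to $\Lambda\cup g(\Lambda)$. This gives $h\in K$ that fixes $Y''$ pointwise and maps $g(\Lambda)$ to $\Lambda$. The element $hg$ stabilizes $S$ and $W$, and maps $Y-f$ to $Y''$. Two distinct members of $\mathcal R_W$ are then in the same orbit of $G_W$, contradicting (O1) for $G_W$. □

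## 7. Group Operations

### 7.1. Computing the branching variable

A run of scan() makes polynomially many calls. In each call, $K(H)$ and the partition of Step 2 are obtained from (F5), and the set stabilizers and $G_W$ from (F1).

Each giant comes from a block system of $K$ on which $K$ acts as $Alt(m)$ on $s$-subsets, with $m>\mu$, and each such system gives a giant. Any block is the smallest block containing some set of at most $1+\log n$ points. All block systems can therefore be listed in time $n^{O(\log n)}$, and (F5) recovers the stars. There are $n^{O(\lambda)}$ bundles, so $D_j$ can be computed from its definition.

To find the branching variable at a node, run scan() on the fixed values until an unfixed variable is reached. If this happens inside a window, continue with the rule for that window. There are at most $n$ nested windows, so the total time is quasipolynomial.

### 7.2. Computing lexicographic maxima in a thin set

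**Lemma 9.** *Let $H$ stabilize $E$, let $K=K(H)$ be transitive on $E$, and let $E$ be thin and ordered star by star. For $Y\subseteq E$, the lexicographically largest image of $Y$ under $H$ can be computed in time $2^{O(\mu\log^2n)}$.*

*Proof.* Let the stars be $B_1,\dots,B_m$, and let $U$ consist of the last $\lambda$ of them. Call $B_2,\dots,B_{m-\lambda}$ the *middle* stars. Let $J$ be the subgroup of $H$ that fixes $B_1$ pointwise and stabilizes $U$. Its index is at most $m^{\lambda+1}\mu!$. Treating each coset separately, it is enough to solve the problem for $J$. We need two facts.

(a) *Each permutation of the middle stars is induced by an element of $J$.*

Apply Lemma 4 to the stars other than $B_1$, correcting the parity within $U$.

(b) *If $h\in J$ stabilizes a middle star $B$, some element of $J$ agrees with $h$ on $B$ and fixes the other middle stars pointwise.*

Choose $B'\in U$. By Lemma 4, some element of $K$ fixes $B$ pointwise and maps $B_1$ to $B'$. Conjugating $h$ by it gives an element that agrees with $h$ on $B$ and fixes $B'$ pointwise. Multiply this by an element of $K$ fixing $B\cup B'$ pointwise, chosen by Lemma 4 so that the product $h_1$ stabilizes $U$.

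Lemma 4 also gives $k\in K$ that maps $B$ to $B'$ and moves, within $E$, only points of $B$ and of the stars of $U$. The commutator $h_1k^{-1}h_1^{-1}k$ moves only such points of $E$, and it agrees with $h$ on $B$. This proves (b).

Call a bijection between two middle stars *admissible* if it is the restriction of an element of $J$. Between two given stars there are at most $\mu!$ admissible bijections, and they can be listed by an orbit computation. By (a) and (b), any family of admissible bijections that together permute the middle stars is induced by one element of $J$.

We can therefore fill $B_2,B_3,\dots$ greedily, each time choosing an unused middle star and an admissible bijection giving the largest image. If two stars tie, an admissible bijection maps the part of $Y$ in one to the part in the other, so the choice does not matter.

The elements of $J$ giving this best image on the middle stars form a coset, computed by (F1). It has at most $\lambda!\,(\mu!)^\lambda$ restrictions to the stars of $U$, and we try all of them. □

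### 7.3. Testing a representative

Let $X$ be the set to test, and run scan() on $X$. For a call scan($H,E,\ell$) with sets $P$ and $S$, let
$$\mathcal M=\{g\in G\mid g(X)\cap P=S\}.$$
By (6), $\mathcal M$ is a union of cosets $Hg$.

**Lemma 10.** *For every call, $\mathcal M$ consists of $2^{O(\mu\log^2n)}$ cosets of $H$, and they can be listed within the same time bound.*

*Proof.* The initial call has one coset. Consider a call with group $H$, and one of its recursive calls, with sets $P_1,S_1$ and group $H_1$. Suppose that $H_1=stab(S_1,N)$ for a subgroup $N\le H$ stabilizing $P_1$. Split each coset of $H$ into cosets $Ng$. The elements $g'\in Ng$ with $g'(X)\cap P_1=S_1$ form at most one coset of $H_1$, found by (F1). So the list grows by a factor of at most $[H:N]$.

In Step 2, $N$ is the kernel. Its index is 1 if $H$ is not transitive on $E$. Otherwise $H/N$ is a small primitive group. In the last case of (F2) it has $m\le\mu$ and $m^r\le n$, so its order is at most $(m!)^r\,r!\le n^{\mu}\,r!$, with $r\le\log n$. In all cases the index is $n^{O(\mu)}$.

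For the first call of round $j$ in Step 3, let $N$ be the subgroup fixing each of $A_j,\dots,A_L$. Its index is $n^{O(\lambda)}$. The list for the second call of the round is obtained from that of the first by taking $N=H_j$, so it is no longer.

Along a chain of nested calls, Step 2 with a transitive group occurs at most $\log n$ times, since it at least halves $|E|$. Step 3 occurs at most twice. Hence the list has length $n^{O(\mu\log n)}$. □

By the definition of $\succ$, the set $X$ is not a representative exactly when, for some piece $Q$ and some $g$ in the corresponding set $\mathcal M$, the set $g(X)\cap Q$ is larger than $X\cap Q$. We examine the pieces one by one.

For a piece with one variable, $g(X)\cap Q$ is constant on each coset of $H$. For a thin piece, apply Lemma 9 to each coset.

For a window $W$, first test recursively whether $X\cap W\in\mathcal R_W$. If not, reject $X$, by Lemma 6 (ii). Otherwise split the list into cosets of the stabilizer of $\Lambda$ in $H$, which has index $n^{O(\lambda)}$. On each of these cosets, the orbit of $g(X)\cap W$ under $G_W$ is constant. Reject $X$ if some $g(X)\cap W$ has larger cardinality than $X\cap W$, or the same cardinality and a larger canonical form.

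Such a rejection is correct. Indeed, choose $h\in G$ stabilizing $S$ and $W$ that maps $g(X)\cap W$ into $\mathcal R_W$. Then $hg(X)$ contains $S$ and is larger than $X$ on $W$, so $hg(X)\succ X$. If there is no rejection, then no $g\in\mathcal M$ gives a larger set on $W$, by the definition of the order on a window.

The windows met at all levels of this recursion are distinct, and any two are nested or disjoint. There are thus at most $2n$ of them. The total time is
$$2^{O(\mu\log^2n)}=2^{O(n^{1/4}\log^3n)}.$$
Together with Lemma 8 and Section 7.1, this completes the proof of Theorem 1. □

*Remark 3.* The exponent $1/4$ is dictated by Lemma 5. The proof of Lemma 7 needs $f'\notin D_j$, so no thick call may occur within $D_j$. As $D_j$ can have about $n/\mu^2$ elements and a thick set about $\mu^2$, this requires $\mu^4$ to exceed $n$. We do not know whether every group has an orderly system with a quasipolynomial test. □

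## References

1. Anders M., Brenner S., Rattan G., "The Complexity of Symmetry Breaking Beyond Lex-Leader", arXiv:2407.04419 (2024).
2. Babai L., "Graph Isomorphism in Quasipolynomial Time", *Proc. 48th ACM STOC* (2016), 684–697; arXiv:1512.03547.
3. Babai L., "Canonical Form for Graphs in Quasipolynomial Time: Preliminary Report", *Proc. 51st ACM STOC* (2019), 1237–1246.
4. Babai L., Kantor W.M., Luks E.M., "Computational Complexity and the Classification of Finite Simple Groups", *Proc. 24th IEEE FOCS* (1983), 162–171.
5. Babai L., Luks E.M., "Canonical Labeling of Graphs", *Proc. 15th ACM STOC* (1983), 171–183.
6. Babai L., Luks E.M., Seress Á., "Permutation Groups in NC", *Proc. 19th ACM STOC* (1987), 409–420.
7. Dixon J.D., Mortimer B., *Permutation Groups*, Springer (1996).
8. van Doornmalen J., Hojny C., "A Unified Framework for Symmetry Handling", arXiv:2211.01295.
9. Faradžev I.A., "Constructive Enumeration of Combinatorial Objects", in *Problèmes Combinatoires et Théorie des Graphes*, CNRS (1978), 131–135.
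10. Jefferson C., Jonauskyte E., Pfeiffer M., Waldecker R., "Minimal and Canonical Images", *Journal of Algebra* 521 (2019), 481–506.
11. Junttila T., Karppa M., Kaski P., Kohonen J., "An Adaptive Prefix-Assignment Technique for Symmetry Reduction", *Journal of Symbolic Computation* 99 (2020), 21–49.
12. Kantor W.M., Luks E.M., "Computing in Quotient Groups", *Proc. 22nd ACM STOC* (1990), 524–534.
13. Linton S., "Finding the Smallest Image of a Set", *Proc. ISSAC* (2004), 229–234.
14. Luks E.M., "Isomorphism of Graphs of Bounded Valence Can Be Tested in Polynomial Time", *Journal of Computer and System Sciences* 25 (1982), 42–65.
15. Margot F., "Pruning by Isomorphism in Branch-and-Cut", *Mathematical Programming* 94 (2002), 71–90.
16. Margot F., "Exploiting Orbits in Symmetric ILP", *Mathematical Programming* 98 (2003), 3–21.
17. Maróti A., "On the Orders of Primitive Groups", *Journal of Algebra* 258 (2002), 631–640.
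18. McKay B.D., "Isomorph-Free Exhaustive Generation", *Journal of Algorithms* 26 (1998), 306–324.
19. Ostrowski J., *Symmetry in Integer Programming*, Ph.D. Thesis, Lehigh University (2008).
20. Read R.C., "Every One a Winner", *Annals of Discrete Mathematics* 2 (1978), 107–120.
21. Schmalz B., "Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen", *Bayreuther Mathematische Schriften* 31 (1990), 109–143.
22. Seress Á., *Permutation Group Algorithms*, Cambridge University Press (2003).
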